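# Generic Confounding Is a Finite Sample: Generalization, Interpolation and Regularization for Nonlinear Causal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzing (2019) proposed that hidden confounding behaves like the error of a finite sample, and Vankadara et al. (2022) worked out the consequences for ridge regression in a linear Gaussian model. We prove the analogy for arbitrary nonlinear mechanisms and arbitrary distributions of a normalized confounder. We assume only that the confounder enters the outcome in a generic orientation. Uniformly over any hypothesis class with bounded loss, the gap between observational and interventional risk then obeys the Rademacher bound for $N$ randomized experiments, where $N$ is the effective rank of the confounder. Hence a binary class is causally learnable exactly when its VC dimension is finite. For a spherical confounder in $\mathbb R^l$ and $n$ observations, we also determine the roles of interpolation and regularization. In regression, we bound the causal generalization gap of every learner, with equality for the min-norm interpolator. In convex learning, we find the optimal trade-off between statistical and causal excess risk: their product is of order $1/l+1/\sqrt n$, and ridge regularization attains the whole frontier.

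## 1 Introduction

We study how to predict a target $y$ under interventions on covariates $x$ when only observational data are available and a hidden variable $z$ influences both. Without assumptions this is impossible. A standard assumption is the independence of causal mechanisms (ICM), according to which the way $z$ acts on $y$ is not tuned to the way it acts on $x$.

Janzing (2019) observed that, in a particular linear model satisfying the ICM, the error caused by $l$ confounding sources has the same distribution as the error caused by having only $l$ samples. Vankadara et al. (2022) used this observation to ask whether interpolators can learn causal models and how strongly one should regularize. They answered both questions for isotropic ridge regression, and left open nonlinear mechanisms and richer hypothesis classes. Behind these questions lies a more basic one: is the analogy a feature of linear models, or does statistical learning theory itself carry over to causal learning?

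### 1.1 Motivation and Related Work

**Linear models of generic confounding.** Janzing and Schölkopf (2018) and Rendsburg et al. (2022) express the ICM through rotationally invariant confounding weights and estimate the confounding strength. Ćevid et al. (2020) recover sparse effects under dense confounding. Tsuda and Imaizumi (2023) study benign overfitting under endogeneity, and Patil et al. (2024) study optimal ridge regularization under distribution shift. All of these works concern linear predictors.

**Generalizing from observations to interventions.** The closest result to ours is the causal generalization bound of Janzing (2019). It allows nonlinear predictors, but requires the squared loss and a confounder that enters $y$ as an additive linear term. Its complexity measure is the dimension of the span of the vectors $\operatorname{Cov}(h(x),z)$, which can equal $l$ even for norm-bounded linear predictors. Besserve et al. (2018) formulate the ICM for general mechanisms through random group transformations, and leave the required concentration results open. Domain adaptation bounds (Ben-David et al., 2010) involve a discrepancy between the training and test distributions, which in our setting is the quantity to be controlled. Jeong and Rothenhäusler (2022) obtain sampling-like behavior by postulating random perturbations of a density. In our model, the two distributions may be mutually singular.

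**Is stronger regularization necessary?** Janzing conjectured that causal learning needs more regularization than statistical learning. Vankadara et al. proved this within the ridge family in their model. This leaves open whether another algorithm could be optimal for both tasks. Convex learning is a natural place to ask, since regularization succeeds there even when empirical risk minimization fails (Shalev-Shwartz et al., 2010; Burla and Livni, 2026).

### 1.2 Our Contributions

- **Causal generalization for arbitrary mechanisms (Section 3.1).** Our main result bounds the uniform gap between causal and statistical risk by the Rademacher complexity at sample size $N$. It needs no linearity, additivity, smoothness, Gaussianity or overlap. For spherical confounders, we also identify the exact equivalent sample size for exponential moments, which is $l/2$.
- **Causal learnability (Section 3.2).** A binary class is causally learnable if and only if its VC dimension $V$ is finite. Empirical risk minimization attains the rate $\sqrt{V/n}+\sqrt{V/N}$, which is minimax optimal for halfspaces.
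- **Benign causal overfitting (Section 4).** For spherical confounders and $n\ll l$, every regression or classification algorithm has nearly equal expected causal and statistical risks.
- **The statistical price of causal learning (Section 5).** For convex learning with a spherical confounder, we determine the achievable pairs of worst-case excess risks up to constants. This proves a minimax form of Janzing's conjecture that applies to all algorithms.

## 2 Problem Setup

Let $l\ge3$, let $\mathbb S$ be the unit sphere of $\mathbb R^l$, and let the confounder $z$ have any distribution on $\mathbb S$. We consider the structural equations

$$x=g(z,\varepsilon_x),\qquad y=F(x,Uz,\varepsilon_y).\tag{1}$$

Here $g$ and $F$ are arbitrary measurable maps into standard Borel spaces, and $z,\varepsilon_x,\varepsilon_y$ are independent. The matrix $U$ is drawn **once** from the Haar measure on the orthogonal group $O(l)$ and is shared by all observations. We call the model *spherical* if $z$ is uniform on $\mathbb S$.

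The random orientation $U$ is our form of the ICM. For $y=x^T\beta+z^T\alpha+\varepsilon$, it says that $\alpha$ is rotationally invariant. It also covers any neural network mechanism whose input weights on $z$ are i.i.d. centered Gaussians, independent of the other parameters. The assumption does not make confounding weak. If $x=z$ and $y=\operatorname{sign}((Uz)_1)$, then $x$ predicts $y$ perfectly and has no effect on it.

**Causal learning from observational data.** Let $P_U^S$ be the law of $(x,y)$ in (1). As in Vankadara et al. (2022), interventions are drawn from the marginal of $x$. The interventional law $P_U^C$ is therefore obtained by replacing $Uz$ with $Uz'$, where $z'$ is an independent copy of $z$. In a spherical model it does not depend on $U$, and we write $P^C$.

For a loss $L$ and a class $\mathcal H$, the statistical and causal risks and excess risks are

$$R^\bullet(h)=\mathbb E_{P_U^\bullet}L(h;x,y),\qquad \Delta^\bullet(h)=R^\bullet(h)-\inf_{h'\in\mathcal H}R^\bullet(h'),\qquad \bullet\in\{S,C\}.$$

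A learner, possibly randomized, maps $n$ i.i.d. draws from $P^S_U$ to a hypothesis $\hat h$. Expectations of its risks are taken over $U$, the sample and its own randomness. We assume that loss classes have a countable subclass that is sequentially dense for pointwise convergence. The letters $c,C$ denote positive universal constants.

Every law of $(x,y)$ arises from an *unconfounded* model, in which $g$ and $F$ ignore $z$ and $R^C=R^S$. Causal learning is thus at least as hard as statistical learning.

### 2.1 The Effective Sample Size of a Confounder

We measure the richness of the confounder by its effective rank

$$N=\frac{1}{\|\mathbb E\,zz^T\|_{\rm op}}\in[1,l].$$

We have $N=l$ for a spherical confounder, and also for centered, pairwise uncorrelated binary sources $z_j=\pm1/\sqrt l$. We measure the richness of the class by its worst-case Rademacher complexity

$$\mathfrak R_m=\sup_{(x_i,y_i)_{i\le m}}\mathbb E_\xi\sup_{h\in\mathcal H}\Big|\frac1m\sum_{i=1}^m\xi_iL(h;x_i,y_i)\Big|,$$

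where the $\xi_i$ are independent uniform signs.

## 3 Causal and Statistical Risk of General Hypothesis Classes

### 3.1 Confounding Acts Like a Finite Sample

Our main result is proven in Appendix A.

**Theorem 1 (Causal Generalization Bound).** *Consider any model (1), any class $\mathcal H$ and any loss with values in $[0,1]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $U$,*

$$\sup_{h\in\mathcal H}|R^C(h)-R^S(h)|\le C\,\mathfrak R_{\lceil N\rceil}+C\sqrt{\frac{\log(2/\delta)}{N}}.$$

Up to constants, this is the classical bound on the gap between training and test error for $N$ samples. Distribution-free Rademacher bounds, such as those for norm-bounded kernel methods and networks (Bartlett and Mendelson, 2002), thereby become causal guarantees.

Lipschitz concentration on $O(l)$ does not apply here, because $R^S(h)$ need not be continuous in $U$. Nor is there a hidden i.i.d. sample to symmetrize. We instead split the confounder distribution into nearly orthonormal systems, using the solution of the Kadison–Singer problem by Marcus et al. (2015). On each system, we connect two independent orientations by a short chain in which neighbors agree on a random half of the vectors. This chain replaces the ghost sample of Vapnik and Chervonenkis (1971).

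**Confounders of random length.** A rotation cannot remove confounding through the scalar $\|z\|$. If $z\neq0$ has random length, Theorem 1 holds with $N$ computed from $z/\|z\|$ and with the additional term

$$\rho=\operatorname{TV}(\mathbb E_UP_U^S,\ \mathbb E_UP_U^C).$$

If $z\sim\mathcal N(0,I_l)$ and $F$ uses only $k\le l/2$ coordinates of $Uz$, then $\rho\le\sqrt{k/l}$. The linear Gaussian model has $k=1$. Appendix A proves both claims.

For spherical confounders, the comparison with a finite sample has an exact form.

**Theorem 2 (Exact Equivalent Sample Size).** *Let $m=l/2$. In every spherical model and for every bounded measurable $\varphi$,*

$$\mathbb E_U\exp\big(m\,\mathbb E_{P_U^S}\varphi\big)\le\big(\mathbb E_{P^C}e^{\varphi}\big)^m.$$

*The statement is false for every $m>l/2$.*

For integer $m$, the right side is what the left side would be if $P_U^S$ were the empirical distribution of $m$ randomized experiments. Every Chernoff bound for such a sample therefore holds for the observational distribution. The proofs of this theorem and the next are in Appendix B.

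### 3.2 Causal Learnability

We call $\mathcal H$ *causally learnable* if some learner has $\mathbb E\Delta^C(\hat h)\to0$ as $\min(n,N)\to\infty$, uniformly over all models (1).

**Theorem 3 (Characterization of Causal Learnability).** *Consider binary classification with the 0–1 loss and a class of VC dimension $V\ge1$.*

1. *The class is causally learnable if and only if $V<\infty$. In that case, every empirical risk minimizer satisfies*
$$\mathbb E\Delta^C(\hat h)\le C\big(\sqrt{V/n}+\sqrt{V/N}\big).$$
2. *Let $\mathcal H$ be the affine halfspaces of $\mathbb R^d$, so that $V=d+1$. For all $n$, $l$ and every learner, proper or not, some spherical model (with $N=l$) has*
$$\mathbb E\Delta^C(\hat h)\ge c\min\big\{1,\sqrt{V/n}+\sqrt{V/N}\big\}.$$

Model complexity should thus be chosen as if the sample size were $\min(n,N)$. Observations beyond $n\approx N$ do not improve the worst-case causal rate.

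## 4 When Overfitting Is Causally Benign

Interpolators often lie in classes too large for Theorem 1. The next result needs no complexity bound. In this section and the next, the model is spherical.

For real $y$, let $f(x)=\mathbb E[y\mid do(x)]$, and let

$$\sigma^2=\mathbb E_x\operatorname{Var}_{v}\big(\mathbb E_{\varepsilon_y}F(x,v,\varepsilon_y)\big),\qquad v\text{ uniform on }\mathbb S,$$

be the variance that the confounder contributes to $y$. Norms of functions are taken in $L^2$ of the law of $x$.

**Theorem 4 (Causal Gap of an Arbitrary Learner).** *Let $n\le l$.*

1. *For the squared loss, assume $\mathbb Ey^2<\infty$. Every learner with $\mathbb E\|\hat h\|^2<\infty$ satisfies*
$$\big|\mathbb ER^C(\hat h)-\mathbb ER^S(\hat h)\big|\le2\sigma\sqrt{\frac nl\,\mathbb E\|\hat h-f\|^2}.$$
*Equality holds for the min-norm linear interpolator when $x=\sqrt l\,z$ and $y=\sqrt l\,(Uz)_1$.*
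2. *If $y$ takes $k$ values and the loss lies in $[0,1]$, every learner satisfies*
$$\mathbb E|R^C(\hat h)-R^S(\hat h)|\le\sqrt{\log(2k^n)/l}.$$

The proof is in Appendix C. Recall that $R^C(h)=R^C(f)+\|h-f\|^2$. When $\sigma^2n/l\to0$, a learner is therefore causally consistent if and only if $\mathbb ER^S(\hat h)-R^C(f)\to0$, whether or not it interpolates. In the equality case the gap is $2n/l$, so the scale $n\asymp l$ cannot be improved.

## 5 On the Statistical Price of Causal Regularization

A *convex problem* has the unit ball of a Euclidean space, of any finite dimension, as its hypothesis class. Its loss is convex and 1-Lipschitz in $h$ on that space, normalized so that $L(0;\cdot)=0$. Learners return a point of the ball. The ridge-regularized learner is

$$\hat h_\lambda=\arg\min_{\|h\|\le1}\ \frac1n\sum_{i=1}^nL(h;x_i,y_i)+\frac\lambda2\|h\|^2.$$

The statistical minimax rate is $n^{-1/2}$, attained at $\lambda\asymp n^{-1/2}$ (Shalev-Shwartz et al., 2010).

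**Theorem 5 (Optimal Statistical–Causal Trade-off).** *Let $n,l\ge3$, let $\nu=1/l+1/\sqrt n$, and let $\lambda\in[\nu,\sqrt\nu]$.*

1. *For every convex problem and every spherical model,*
$$\mathbb E\Delta^S(\hat h_\lambda)\le5\lambda\qquad\text{and}\qquad\mathbb E\Delta^C(\hat h_\lambda)\le4\nu/\lambda.$$
2. *There is a convex problem on which, for every learner, some spherical model has*
$$\mathbb E\Delta^S(\hat h)\ge c\lambda\qquad\text{or}\qquad\mathbb E\Delta^C(\hat h)\ge c\nu/\lambda.$$

**Corollary 6 (No Learner Is Optimal for Both Tasks).** *The minimax causal excess risk, in the worst case over convex problems, is of order $l^{-1/2}+n^{-1/4}$. Ridge regularization attains it with $\lambda$ of the same order. Moreover, for every $A\ge1$ and all sufficiently small $\nu$, there is a convex problem on which every learner with worst-case statistical excess risk at most $A/\sqrt n$ has worst-case causal excess risk at least $c/A$.*

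The proofs are in Appendix D. The two terms of $\nu$ have different origins. The term $1/l$ comes from overfitting to the orientation $U$, and persists with infinite data. The term $1/\sqrt n$ comes from memorized sampling noise that is harmless on fresh observations but costly under intervention. It persists however large $l$ is.

## 6 Discussion

Under a generic orientation, the uniform bounds of statistical learning theory carry over to causal learning, with the effective rank of the confounder acting as a second sample size. Where learning relies on stability instead, causal learning remains possible, but it is slower and requires giving up statistical optimality.

These results have limits. Genericity and a lower bound on $N$ are assumptions about hidden variables, and the constant in Theorem 1 is large. We prove optimality in Theorem 3 for halfspaces, and do not claim it for each individual class. The lower bounds in Theorem 5 use specially constructed, very high-dimensional losses, so natural losses may allow better trade-offs. Extending Sections 4 and 5 beyond spherical confounders is left open.

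## Appendix A. Proof of Theorem 1

Let $\Phi$ be a finite class of measurable functions $\Omega\times\mathbb S\to[0,1]$, and put

$$r(s)=\sup_{w_1,\dots,w_s\in\Omega\times\mathbb S}\mathbb E_\xi\max_{\varphi\in\Phi}\Big|\sum_{i\le s}\xi_i\varphi(w_i)\Big|.$$

The function $r$ is nondecreasing and subadditive, so $r(s)\le(1+s/m)\,r(m)$ for all $s,m\geq 1$. We use the norm $\|Y\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Y^2/t^2}\le2\}$.

Call unit vectors $u_1,\dots,u_s$ *nearly orthonormal* if $s\le l/3$ and their Gram matrix $G$ satisfies $\|G-\mathrm{Id}\|_{\rm op}\le1/3$.

**Lemma 7 (Symmetrization for Rotations).** *Fix nearly orthonormal $u_1,\dots,u_s$ and any $\omega_1,\dots,\omega_s\in\Omega$. Put $S_\varphi(U)=\sum_i\varphi(\omega_i,Uu_i)$ and $Z=\max_\varphi|S_\varphi(U)-\mathbb ES_\varphi(U)|$. Then*

$$\|(Z-12r(s))_+\|_{\psi_2}\le C\sqrt s.$$

*Proof.* Only the restriction of $U$ to $E=\operatorname{span}(u_i)$ matters, so we work with isometric embeddings $E\to\mathbb R^l$. Let $U'$ be an independent copy of $U$. Given both, let $U''$ be a uniform embedding of $E$ into $(UE+U'E)^\perp$, which exists because $3s\le l$.

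Let $(A,A')$ be either $(U,U'')$ or $(U'',U')$. In both cases the two ranges are orthogonal, and the joint law is invariant under left multiplication by $O(l)$.

*Step 1: a chain from $A$ to $A'$.* Draw signs $\xi$ independently of the embeddings. Let $E_+$ and $E_-$ be the spans of the $u_i$ with $\xi_i=+1$ and $\xi_i=-1$. The $u_i$ are linearly independent, so $E$ is the direct sum of $E_+$ and $E_-$.

The off-diagonal block of $G$ has norm at most $1/3$, and $G\succeq\frac23\mathrm{Id}$. Hence $|\langle a,b\rangle|\le\frac12\|a\|\|b\|$ for $a\in E_-$ and $b\in E_+$. If $\Pi:E_-\to E_+$ is the orthogonal projection, then $\mathrm{Id}-2\Pi^T\Pi\succeq0$ on $E_-$.

Let $Q$ be a uniform isometric embedding of $E_-$ into $(AE_++A'E_+)^\perp$, and define on $E_-$

$$T=A\Pi+A'\Pi+Q(\mathrm{Id}-2\Pi^T\Pi)^{1/2}.$$

The three summands have orthogonal ranges. For $a\in E_-$ and $b\in E_+$, this gives

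$$\|Ta\|=\|a\|,\qquad\langle Ta,Ab\rangle=\langle Ta,A'b\rangle=\langle a,b\rangle.$$

We therefore obtain two isometric embeddings of $E$. The embedding $B$ equals $A$ on $E_+$ and $T$ on $E_-$. The embedding $B'$ equals $A'$ on $E_+$ and $T$ on $E_-$.

*Step 2: each link is independent of the signs.* Given $\xi$, the law of $(A,A',B,B')$ is invariant under left multiplication by $O(l)$. This group acts transitively on the embeddings of $E$. So each of $A,A',B,B'$ is uniform given $\xi$, and each is individually independent of $\xi$.

*Step 3: telescoping.* Put $D_\varphi(A)=\sum_i\xi_i\varphi(\omega_i,Au_i)$. Then

$$S_\varphi(A)-S_\varphi(A')=-D_\varphi(A)+2D_\varphi(B)-2D_\varphi(B')+D_\varphi(A').$$

Indeed, the terms with $\xi_i=-1$ cancel between $B$ and $B'$, while for $\xi_i=+1$ we have $Bu_i=Au_i$ and $B'u_i=A'u_i$.

Add this identity over the two choices of $(A,A')$. It bounds $\max_\varphi|S_\varphi(U)-S_\varphi(U')|$ by a combination, of total weight 12, of variables $Y=\max_\varphi|D_\varphi(\cdot)|$. Condition on the embedding that appears in a given $Y$. By Step 2, $Y$ then has mean at most $r(s)$, and changing one sign changes it by at most 2. The bounded differences inequality gives $\|(Y-r(s))_+\|_{\psi_2}\le C\sqrt s$. The triangle inequality and Jensen's inequality conditional on $U$ finish the proof. ∎

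**Lemma 8 (Partition).** *Let $M\ge N$, and let $u_1,\dots,u_M\in\mathbb S$ satisfy $\sum_iu_iu_i^T\preceq(2M/N)\mathrm{Id}$. Then they can be partitioned into at most $CM/N$ nearly orthonormal systems.*

*Proof.* We use two results of Marcus et al. (2015).

- *Corollary 1.5.* If $\sum_iv_iv_i^T=\mathrm{Id}$ and $\|v_i\|^2\le\eta$, then for every $k$ there is a partition into $k$ parts, each with $\|\sum v_iv_i^T\|_{\rm op}\le(k^{-1/2}+\eta^{1/2})^2$. Adding short vectors extends this to $\sum_i v_iv_i^T\preceq\mathrm{Id}$.
- *Theorem 6.1.* For every $\epsilon>0$, the indices of any symmetric matrix $H$ with zero diagonal can be partitioned into a number of parts depending only on $\epsilon$, so that each corresponding principal submatrix has norm at most $\epsilon\|H\|_{\rm op}$.

Apply the first result with $\eta=N/(2M)$, $v_i=\sqrt\eta\,u_i$ and $k=\lceil1/\eta\rceil$. Each part has Gram matrix $0\preceq G\preceq4\,\mathrm{Id}$, so $\|G-\mathrm{Id}\|_{\rm op}\le3$. Apply the second result to $G-\mathrm{Id}$ with $\epsilon=1/9$. The new parts satisfy $\|G-\mathrm{Id}\|_{\rm op}\le1/3$, so each has at most $l$ elements. Split each into at most five parts of size at most $l/3$. ∎

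**Proof of Theorem 1.** Let $(\omega,u)$ be any random element of $\Omega\times\mathbb S$ with $\mathbb Euu^T\preceq\mathrm{Id}/N$. Put $m=\lceil N\rceil$ and $\mu_U\varphi=\mathbb E_{\omega,u}\varphi(\omega,Uu)$. We claim that

$$\Big\|\Big(\max_{\varphi\in\Phi}|\mu_U\varphi-\mathbb E_U\mu_U\varphi|-C\frac{r(m)}m\Big)_+\Big\|_{\psi_2}\le\frac C{\sqrt N}.\tag{2}$$

By the law of large numbers and Fubini's theorem, we can fix a sequence $(\omega_i,u_i)$ with two properties. First, $M^{-1}\sum_{i\le M}u_iu_i^T\to\mathbb Euu^T$. Second, for almost every $U$, the maximum in (2) is the limit of

$$Z_M=\max_\varphi\Big|\frac1M\sum_{i\le M}\big(\varphi(\omega_i,Uu_i)-\mathbb E_U\varphi(\omega_i,Uu_i)\big)\Big|.$$

For large $M$, Lemma 8 gives $q\le CM/N$ parts. Their sizes $s_j$ satisfy

$$\sum_jr(s_j)\le\Big(q+\frac Mm\Big)r(m)\le CM\frac{r(m)}m,\qquad\sum_j\sqrt{s_j}\le\sqrt{qM}\le\frac{CM}{\sqrt N}.$$

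Apply Lemma 7 to each part and use the triangle inequality, which needs no independence between parts. This gives the bound (2) for $Z_M$, and Fatou's lemma gives (2). Monotone convergence extends it to countable classes.

Now take

$$\varphi_h\big((x,t,\varepsilon_y),v\big)=L\big(h;x,F(x,tv,\varepsilon_y)\big),$$

for which $r(m)/m\le\mathfrak R_m$. With $\omega=(x,\|z\|,\varepsilon_y)$ and $u=z/\|z\|$, we have $\mu_U\varphi_h=R^S(h)$. With $\omega=(x,\|z'\|,\varepsilon_y)$ and $u=z'/\|z'\|$, we have $\mu_U\varphi_h=R^C(h)$.

In both cases, averaging over $U$ makes $Uu$ uniform and independent of $\omega$. Thus $\mathbb E_UR^S(h)=\mathbb E_UR^C(h)$ when $\|z\|=1$, and in general the two differ by at most $\rho$. Applying (2) twice proves the theorem and its version for random length. ∎

**The Gaussian bound on $\rho$.** Let $\zeta$ be the $k$ coordinates of $Uz$ that $F$ uses. After averaging over $U$, the variables $x$ and $\zeta$ are independent given $\|z\|$. Under intervention they are independent. Data processing and Pinsker's inequality give $2\rho^2\le I(\|z\|^2;\zeta)$.

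This mutual information is the difference between the differential entropies of $\chi^2_l$ and $\chi^2_{l-k}$. The entropy of a Gamma law with shape $a\ge1$ has derivative $1-(a-1)\psi'(a)\le1/a$ in $a$, because the trigamma function satisfies $\psi'(a)\ge1/a$. Hence $2\rho^2\le\log\frac l{l-k}\le2k/l$. ∎

## Appendix B. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $a_1,\dots,a_l$ be the columns of a Haar matrix on $SO(l)$. Barthe et al. (2011, Proposition 11 applied to singletons) show that, for $f_i\ge0$,

$$\mathbb E\prod_if_i(a_i)\le\prod_i\big(\mathbb Ef_i(a_i)^2\big)^{1/2}.$$

Changing the sign of one column extends this to $O(l)$.

Let $\bar\varphi(z,v)$ be the mean of $\varphi(x,F(x,v,\varepsilon_y))$ over both noises, where $x=g(z,\varepsilon_x)$. Take a Haar basis $(a_i)$ independent of $U$, and put $b_i=Ua_i$. Then $(a_i)$ and $(b_i)$ are independent Haar bases, and

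$$\frac l2\,\mathbb E_{P^S_U}\varphi=\mathbb E\Big[\frac12\sum_i\bar\varphi(a_i,b_i)\,\Big|\,U\Big].$$

Use Jensen's inequality, then the cited inequality for $(b_i)$, then the same inequality for $(a_i)$:

$$\mathbb Ee^{\frac l2\mathbb E_{P_U^S}\varphi}\le\mathbb E\prod_ie^{\bar\varphi(a_i,b_i)/2}\le\mathbb E\prod_i\big(\mathbb E_ve^{\bar\varphi(a_i,v)}\big)^{1/2}\le\big(\mathbb E_{z,v}e^{\bar\varphi(z,v)}\big)^{l/2}.$$

Here $z$ and $v$ are independent and uniform. By Jensen's inequality, $\mathbb E_{z,v}e^{\bar\varphi}\le\mathbb E_{P^C}e^\varphi$.

For sharpness, take $x=z$, $y=Uz$ and $\varphi=(l-1)\log(1/\delta)\,\mathbf 1\{\|x-y\|\le\delta\}$. The right side of the theorem stays bounded as $\delta\to0$. Since $O(l)$ has dimension $l(l-1)/2$, the event $\|U-\mathrm{Id}\|_{\rm op}\le\delta$ has probability at least $c_l\delta^{l(l-1)/2}$, with $c_l>0$. The left side is therefore at least $c_l\delta^{(l-1)(l/2-m)}$, which diverges if $m>l/2$. ∎

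**Proof of Theorem 3.** We use two classical facts. First, $\mathfrak R_m\le C\sqrt{V/m}$ (Vershynin, 2018, Section 8.3). Second, every learner has expected statistical excess risk at least $c\min\{1,\sqrt{V/n}\}$ for some distribution (Devroye et al., 1996, Chapter 14).

An empirical risk minimizer has $\Delta^C\le2\sup_h|\hat R(h)-R^C(h)|$, where $\hat R$ is the empirical risk. The first fact, ordinary symmetrization and Theorem 1 give the upper bound. The second fact, applied to unconfounded models, gives the necessity of $V<\infty$ and the term $\sqrt{V/n}$ in part 2.

For the remaining term, let $k=\min(d,l)$ and $\tau=\frac1{100}\sqrt{k/l}$. Let $x$ consist of the first $k$ coordinates of $z$, normalized to unit length and padded with zeros. Let $y\in\{\pm1\}$ have conditional mean $\tau+\frac12\operatorname{sign}((Uz)_1)$. The causal regression function is the constant $\tau$, so $\Delta^C(h)=\tau\,\mathbb P(h(x)=-1)$.

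Write $U^Te_1$ and $z$ as the directions of independent standard Gaussian vectors $(a_1,a_2)$ and $(b_1,b_2)$ in $\mathbb R^k\times\mathbb R^{l-k}$. With $s=\langle a_1,x\rangle$ and an independent standard normal $\gamma$, the observational regression function is

$$\eta(x)=\tau+\tfrac12\,\mathbb E_{\|b_1\|,\gamma}\operatorname{sign}\big(\|b_1\|s+\|a_2\|\gamma\big).$$

It is nondecreasing in $s$. So the Bayes classifier is a halfspace, and $\Delta^S(h)=\mathbb E_x\big[|\eta|\,\mathbf 1\{h\ne\operatorname{sign}\eta\}\big]$.

The event $\{s\le-1,\ \|a_2\|^2\le2l\}$ has probability at least $1/13$. The Paley–Zygmund inequality gives $\mathbb P(\|b_1\|^2\ge k/4)\ge3/16$. On that event, therefore,

$$\eta(x)\le\tau-\tfrac3{32}\,\mathbb P\Big(|\gamma|<\sqrt{k/(8l)}\Big)\le-\tau.$$

At such a point $x$, either prediction costs at least $\tau$ in one of the two excess risks. Hence every learner has $\mathbb E\Delta^S+\mathbb E\Delta^C\ge\tau/13$.

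If $\mathbb E\Delta^C\ge\tau/26$, we are done. Otherwise $\mathbb E[\Delta^S\mid U]\ge\tau/26$ for some $U$. The learner then has this causal excess risk in the unconfounded model with law $P_U^S$. ∎

## Appendix C. Proof of Theorem 4

For a subspace $E\subseteq\mathbb R^l$, let $T_E$ average a function on $\mathbb S$ over the orthogonal maps that fix $E$ pointwise. It is an orthogonal projection on $L^2(\mathbb S)$.

**Lemma 9.** *If $E$ is a uniform subspace of dimension $n\le l$ and $\phi\in L^2(\mathbb S)$ has mean zero, then $\mathbb E\|T_E\phi\|^2\le\frac nl\|\phi\|^2$.*

*Proof.* The case $n=l$ is trivial, so let $n<l$. The operator $\mathbb ET_E$ commutes with $O(l)$. By Schur's lemma, it acts on the space $\mathcal Y_k$ of spherical harmonics of degree $k$ as the scalar $\dim(T_E\mathcal Y_k)/\dim\mathcal Y_k$.

An element of $T_E\mathcal Y_k$ has the form $\sum_jp_{k-2j}(u)\|v\|^{2j}$, where $u\in E$, $v\in E^\perp$ and $p_i$ is homogeneous of degree $i$. Harmonicity means that

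$$\nabla^2p_{k-2j}+(2j+2)(2j+l-n)\,p_{k-2j-2}=0.$$

So $p_k$ determines the element, and $\dim(T_E\mathcal Y_k)\le\binom{n+k-1}k$. For $k\ge1$,

$$\binom{n+k-1}k\le\frac n{l-1}\binom{l+k-2}k,$$

$$\dim\mathcal Y_k=\Big(1+\frac k{l+k-2}\Big)\binom{l+k-2}k\ge\frac l{l-1}\binom{l+k-2}k.$$

The scalar is thus at most $n/l$. ∎

**Part 1.** Put $\phi_x(v)=\mathbb E_{\varepsilon_y}F(x,v,\varepsilon_y)-f(x)$, which has mean zero on $\mathbb S$. Let $(z,x)$ be a fresh test draw. Expanding the squares and using $\mathbb E_UP_U^S=P^C$ gives

$$\mathbb ER^C(\hat h)-\mathbb ER^S(\hat h)=2\,\mathbb E\big[(\hat h-f)(x)\,\phi_x(Uz)\big].$$

Condition on $(z,x)$, on all training variables $(z_i,Uz_i,\varepsilon_{x,i},\varepsilon_{y,i})$, and on the learner's randomness. This fixes $(\hat h-f)(x)$. The conditional law of $U$ is invariant under left multiplication by the maps that fix $E=\operatorname{span}(Uz_i)$ pointwise. We may therefore replace $\phi_x(Uz)$ with $(T_E\phi_x)(Uz)$.

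Unconditionally, $x$, $Uz$ and $E$ are mutually independent, and the last two are uniform. Lemma 9 gives $\mathbb E[(T_E\phi_x)(Uz)^2]\le\sigma^2n/l$, and the Cauchy–Schwarz inequality proves the bound.

In the example, $f=0$ and $\sigma=1$. The interpolator's coefficient vector is the projection of $U^Te_1$ onto $\operatorname{span}(z_i)$. Hence $\mathbb E\|\hat h\|^2=n/l$, $\mathbb ER^C=1+n/l$ and $\mathbb ER^S=1-n/l$, which gives equality.

**Part 2.** By Theorem 2 and Hoeffding's lemma, $\mathbb Ee^{t(R^S(h)-R^C(h))}\le e^{t^2/(4l)}$ for each fixed $h$ and all real $t$. The covariates $x_1,\dots,x_n$ and the learner's randomness are independent of $U$. Given them, $\hat h$ lies in a fixed list of at most $k^n$ hypotheses. The sub-Gaussian maximal inequality gives the claim. ∎

## Appendix D. Proofs for Section 5

### D.1 The Upper Bound

The standard stability bound is $\mathbb E\Delta^S(\hat h_\lambda)\le\lambda/2+4/(\lambda n)$ (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). It is at most $5\lambda$ because $\lambda\ge n^{-1/2}$. For the causal risk, we prove stability under a random reflection of $U$.

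For a law $Q$ of $w=(x,y)$, let $h(Q)$ minimize $J_Q(h)=\mathbb E_QL(h;w)+\frac\lambda2\|h\|^2$ over the ball. Subdifferentiation commutes with expectation (Rockafellar and Wets, 1982). So there are measurable subgradients $G(w)\in\partial L(h(Q);w)$, defined for all $w$ and of norm at most 1, such that

$$\langle\mathbb E_QG+\lambda h(Q),\,h-h(Q)\rangle\ge0\quad\text{whenever }\|h\|\le1.$$

For another law $Q'$, put $d=h(Q')-h(Q)$. Strong convexity and the subgradient inequality give

$$-\tfrac\lambda2\|d\|^2\ge J_{Q'}(h(Q'))-J_{Q'}(h(Q))\ge\langle\mathbb E_{Q'}G-\mathbb E_QG,d\rangle+\tfrac\lambda2\|d\|^2.$$

Hence

$$\|h(Q')-h(Q)\|\le\|\mathbb E_{Q'}G-\mathbb E_QG\|/\lambda.\tag{3}$$

Write $h_U=h(P_U^S)$. Taking $Q'$ to be the empirical law gives $\mathbb E\|\hat h_\lambda-h_U\|\le1/(\lambda\sqrt n)$.

**Stability under reflections.** We use the accuracy of sampling by a random equator, as Klartag and Regev (2011) do. The spherical Radon transform maps a function to its averages over the equators $\mathbb S\cap v^\perp$. It annihilates odd harmonics and has eigenvalue $(-1)^j\prod_{i=1}^j\frac{2i-1}{l+2i-3}$ in degree $2j$. Its norm on mean-zero functions is thus $1/(l-1)$.

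Let $P_{U,v}$ be the law in (1) with $z$ uniform on $\mathbb S\cap v^\perp$. Apply the Radon bound to each coordinate of $z\mapsto\mathbb E[G(w)\mid z,U]$. For $v$ uniform and independent of $U$, (3) gives

$$\mathbb E\|h(P_{U,v})-h_U\|\le\frac1{\lambda(l-1)}.$$

Let $U'=U(\mathrm{Id}-2vv^T)$. Then $P_{U',v}=P_{U,v}$, and $(U',v)$ has the law of $(U,v)$. Therefore $\mathbb E\|h_U-h_{U'}\|\le2/(\lambda(l-1))$.

**From stability to causal risk.** Draw $U,z,z'$ independently and set $v=(z-z')/\|z-z'\|$. Then $U'z=Uz'$, and $U'$ is independent of $(z,z')$. Let $x=g(z,\varepsilon_x)$ and $w=(x,F(x,Uz',\varepsilon_y))$. Given $U$, the point $w$ has the interventional law. Given $U'$, it has the observational law $P^S_{U'}$. Hence

$$\mathbb ER^C(h_U)-\mathbb ER^S(h_U)=\mathbb E[L(h_U;w)-L(h_{U'};w)]\le\frac2{\lambda(l-1)}.$$

A minimizer $h^*$ of $R^C$ can be chosen independently of $U$, so $\mathbb ER^S(h_U)\le\mathbb ER^S(h^*)+\lambda/2=R^C(h^*)+\lambda/2$. Combining the bounds and using $\lambda^2\le\nu$,

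$$\mathbb E\Delta^C(\hat h_\lambda)\le\frac\lambda2+\frac1\lambda\Big(\frac2{l-1}+\frac1{\sqrt n}\Big)\le\frac{4\nu}\lambda.\qquad∎$$

### D.2 Overfitting to the Orientation

**Lemma 10.** *Let $x=z$ be uniform and $y=(Uz)_1$. For every integer $1\le K\le l$, there is a convex problem such that, for all $U$ and all $h$ in the ball,*

$$\Delta^S(h)\ge c/\sqrt{lK}\qquad\text{or}\qquad\Delta^C(h)\ge c\sqrt{K/l}.$$

*Proof.* Put $\theta=U^Te_1$. Let $c_j=1/(4\sqrt{jK})$ for $1\le j\le K$, and let $c_0=1-\sum_{j\ge1}c_j\ge1/2$.

Our Euclidean space consists of the polynomials $p(u)=\sum_{j=0}^K\langle T_j,u^{\otimes j}\rangle$ on $\mathbb R^l$, with symmetric tensors $T_j$ and norm $\|p\|^2=\sum_j\|T_j\|_F^2/c_j$. Write $s=\langle\theta,u\rangle$ and $h_\theta=\sum_jc_js^j$. Then $\langle p,h_\theta\rangle=p(\theta)$ and $\|h_\theta\|=1$. For $b\perp\theta$, the polynomials $s^j$ and $\langle b,u\rangle s^{j-1}$ are all mutually orthogonal, and

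$$\|s^j\|^2=\frac1{c_j},\qquad\|\langle b,u\rangle s^{j-1}\|^2=\frac{\|b\|^2}{jc_j},\qquad\sum_{j=1}^K\frac1{jc_j}\le8K.\tag{4}$$

Let $\Pi_{x,y}$ be the orthogonal projection onto the multiples of $\langle x,u\rangle-y$ in this space. With $\kappa=1/(500\sqrt{lK})$, define

$$L(h;x,y)=\tfrac12\big(\|\Pi_{x,y}h\|-\kappa\langle1,h\rangle\big).$$

This loss is convex and 1-Lipschitz, since $\|1\|\le\sqrt2$. From $\mathbb Ey^2=1/l$ and $\mathbb Ey^4\le3/l^2$, Hölder's inequality gives $\mathbb E|y|\ge1/\sqrt{3l}$.

*Statistical risk.* Observationally, $x=y\theta+b$ with $b\perp\theta$ and $\mathbb E[b\mid y]=0$. Multiples of $\langle x,u\rangle-y$ vanish at $\theta$, so $\Pi_{x,y}h_\theta=0$ and $2R^S(h_\theta)=-\kappa$.

The polynomial $q=(h_\theta-1)/(s-1)$ has degree $K-1$ in $s$ and coefficients in $[0,1/2]$. Consider

$$p=(\langle x,u\rangle-y)\,q=y(h_\theta-1)+\langle b,u\rangle q.$$

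By (4) and $\|h_\theta-1\|^2=1/c_0-1\le1$, we have $\|p\|^2\le y^2+2K\|b\|^2\le2K$. Also $\mathbb E[\operatorname{sign}(y)p]=\mathbb E|y|\,(h_\theta-1)$. Since $|\langle p,h\rangle|\le\|p\|\|\Pi_{x,y}h\|$,

$$\mathbb E\|\Pi_{x,y}h\|\ge\frac{|\langle h_\theta-1,h\rangle|}{\sqrt{6lK}}\ge\kappa\langle1-h_\theta,h\rangle.$$

For $\|h\|\le1$, it follows that

$$2\Delta^S(h)\ge\kappa(1-\langle h_\theta,h\rangle)\ge\tfrac\kappa2\|h-h_\theta\|^2.$$

This gives the first alternative unless $\|h-h_\theta\|\le1/4$, which we now assume.

*Causal risk.* Under intervention, $x=t\theta+b$ is independent of $y$, and $t$ has the law of $y$. Let $\bar q=\frac1K\sum_{j=0}^{K-1}s^j$. By (4), $\|\bar q\|\le2$, $\|s\bar q\|\le2$ and $\|\langle b,u\rangle\bar q\|^2\le8/K$. Also $\langle\bar q,h_\theta\rangle=1$, so $\langle\bar q,h\rangle\ge1/2$.

Let $\mathcal A=\{|t|,|y|\le2/\sqrt l\}$. On this event, $\bar p=(\langle x,u\rangle-y)\bar q$ satisfies

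$$\|\bar p\|\le2|t|+2|y|+\sqrt{8/K}\le11/\sqrt K.$$

By independence and the symmetry of $y$, we have $\mathbb E[-\operatorname{sign}(y)\mathbf 1_{\mathcal A}\bar p]=\mathbb E[|y|\mathbf 1_{\mathcal A}]\,\bar q$. The moment bounds give

$$\mathbb E[|y|\mathbf 1_{\mathcal A}]\ge\frac34\Big(\frac1{\sqrt3}-\frac38\Big)\frac1{\sqrt l}\ge\frac{0.15}{\sqrt l}.$$

Hence $\mathbb E\|\Pi_{x,y}h\|\ge\frac1{150}\sqrt{K/l}$. Finally, $R^C(0)=0$ and $\kappa\langle1,h\rangle\le\sqrt2\kappa\le\frac1{300}\sqrt{K/l}$. Thus $2\Delta^C(h)\ge\frac1{300}\sqrt{K/l}$. ∎

### D.3 Overfitting to the Sample

**Lemma 11.** *For all $n$, all $l\ge3$ and $0<\lambda\le1$, there is a convex problem on which, for every learner, some spherical model has*

$$\mathbb E\Delta^S\ge\lambda/12\qquad\text{or}\qquad\mathbb E\Delta^C\ge1/(24\lambda\sqrt n).$$

*Proof.* Partition $\mathbb S$ into finitely many Borel cells of diameter at most $\delta$. Let $\mathcal W$ be the set of products of two cells, and let $w(z,v)$ be the product containing $(z,v)$. Write $w\sim w'$ if there are $(z,v)\in w$ and $(\tilde z,\tilde v)\in w'$ with $\langle z,\tilde z\rangle=\langle v,\tilde v\rangle$. Rotations preserve inner products, so

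$$w(z,Uz)\sim w(\tilde z,U\tilde z)\quad\text{for all }z,\tilde z,U.\tag{5}$$

Fix $w'$ and $(z_0,v_0)\in w'$. Then $w(z,v)\sim w'$ implies $|\langle z,z_0\rangle-\langle v,v_0\rangle|\le4\delta$. For independent uniform $z,v$, the probability of this inequality does not depend on $(z_0,v_0)$ and tends to zero with $\delta$. Choose $\delta$ so that it is at most $1/2$ and every cell has measure at most $\lambda^2/16$.

Take an orthonormal basis $e_0,(e_w)_{w\in\mathcal W}$ of $\mathbb R^{1+|\mathcal W|}$, and put

$$b_w=\lambda e_0+e_w,\qquad E_w=\operatorname{span}\big(\{e_0\}\cup\{e_{w'}:w'\sim w\}\big).$$

The model is $x=z$ and $y=(b_w,E_w)$, where $w=w(x,Uz)$. The loss is

$$L(h;x,(b,E))=\tfrac13\big(\operatorname{dist}(h,E)-\langle b,h\rangle\big),\qquad\|b\|\le\sqrt2.$$

It is convex and 1-Lipschitz. It does not depend on the basis, which is a parameter of the model.

*The two risks.* Let $h$ have coordinates $a_0$ and $a=(a_w)$. Under both laws, each $w$ has probability at most $\lambda^2/16$, so $|\mathbb E_wa_w|\le\lambda\|a\|/4$.

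We have $\operatorname{dist}(h,E_w)^2=\sum_{w'\not\sim w}a_{w'}^2\le\|a\|^2$. Under intervention, this has mean at least $\|a\|^2/2$, and so $\mathbb E_w\operatorname{dist}(h,E_w)\ge\|a\|/2$. Comparing $h$ with $e_0$ gives

$$3\Delta^S(h)\ge\lambda\big(\tfrac34-a_0\big),\qquad3\Delta^C(h)\ge\|a\|/4.\tag{6}$$

*What the learner cannot distinguish.* Draw the basis from the Haar measure. Condition on $U,z_1,\dots,z_n$, and let $I\subseteq\mathcal W$ be the set of sampled products. The vector

$$d=e_0-\lambda\sum_{w\in I}e_w$$

is orthogonal to $b_w$ for each $w\in I$. By (5), it also lies in $E_w$ for each $w\in I$.

Reflect the basis in $d^\perp$. In the coordinates of the basis this is a fixed orthogonal map, so it preserves the Haar measure. It leaves the data unchanged and sends $d$ to $-d$. Hence $\mathbb E\langle\hat h,d\rangle=0$, and the coordinates of $\hat h$ satisfy

$$\mathbb Ea_0=\lambda\,\mathbb E\sum_{w\in I}a_w\le\lambda\sqrt n\,\mathbb E\|a\|.$$

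Suppose $\mathbb E\Delta^S<\lambda/12$ for every basis. Then (6) gives $\mathbb Ea_0\ge1/2$, so $\mathbb E\|a\|\ge1/(2\lambda\sqrt n)$. By (6) again, $\mathbb E\Delta^C\ge1/(24\lambda\sqrt n)$ on average over the basis, and hence for some basis. ∎

### D.4 Completing the Proofs

**Theorem 5, part 2.** If $1/\sqrt n\ge\nu/2$, apply Lemma 11. Otherwise $1/l\le\nu\le2/l$, so $1/(l\lambda^2)\in[1/2,l]$. Apply Lemma 10 with $K=\lceil1/(l\lambda^2)\rceil\le2/(l\lambda^2)$. Then

$$1/\sqrt{lK}\ge\lambda/\sqrt2,\qquad\sqrt{K/l}\ge\nu/(2\lambda).$$

One of the two alternatives in Lemma 10 holds for $\hat h$ with probability at least $1/2$. Both excess risks are nonnegative, so the claim follows. ∎

**Corollary 6.** Take $\lambda=\sqrt\nu\asymp l^{-1/2}+n^{-1/4}$. Part 1 of Theorem 5 gives the upper bound. By part 2, one of the two expected excess risks is at least $c\sqrt\nu$. If it is the statistical one, pass to an unconfounded model as in the proof of Theorem 3.

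For the last claim, let $c\le1$ be the constant of Theorem 5 and take $\lambda=2A\nu/c$. This lies in $[\nu,\sqrt\nu]$ for small $\nu$. Since $A/\sqrt n<c\lambda$, the first alternative of part 2 is excluded. The second gives $\mathbb E\Delta^C\ge c^2/(2A)$. ∎
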